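# An elementary proof of the likelihood approximation for random graph models with local dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation of random graph models with local dependence by stochastic block models is revisited. Babkin, Stewart, Long, and Schweinberger (2020) used concentration of measure to bound the resulting error in the loglikelihood with high probability. It is shown that their bound holds for every graph and follows from a few lines of counting. The key observation is that the log ratio of two probability mass functions cannot be positive everywhere or negative everywhere, so its size is at most its range. The argument needs only one of the two original smoothness conditions and gives a smaller bound.

## 1 Introduction

Stochastic block models (Nowicki and Snijders, 2001) describe communities in networks, and exponential-family models (Frank and Strauss, 1986) describe dependence among edges. The models with local dependence of Schweinberger and Handcock (2015) do both, by placing an exponential-family model inside each block. Statistical theory is available for known blocks (Schweinberger and Stewart, 2020) and for unknown blocks (Schweinberger, 2020).

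To find unknown blocks in large networks, Babkin et al. (2020) proposed switching off the within-block dependence and fitting the stochastic block model that remains. Martínez Dahbura et al. (2021) extended the method and applied it to a network with over 240,000 nodes. The method rests on Theorem 2 of Babkin et al., which bounds the difference between the two loglikelihoods uniformly over block structures.

The only earlier proof of that theorem known to us is the original one. It controls the fluctuations of the difference by a concentration inequality for dependent edges, adapted from Schweinberger and Stewart (2020), and a union bound over up to $K^n$ block structures. It then controls the expectation of the difference by a second smoothness condition and a mean-value argument for the normalizing constants.

We give a proof that needs none of these steps and invokes no outside result. Two observations are retained from Babkin et al.: the between-block terms cancel from the difference, and their first smoothness condition makes the difference Lipschitz. We combine them with the folklore fact that the log ratio of two probability mass functions is bounded in absolute value by its range. That range is the Hilbert projective distance between the two distributions (see, e.g., Cohen and Fausti, 2023). The contribution here is to show that this fact already yields the full theorem.

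Section 2 fixes the models, Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in the supplement.

## 2 Models

The setting is that of Babkin et al. (2020). There are $n\ge2$ nodes and $K\ge2$ blocks. A graph is a vector $x=(x_{i,j})_{i<j}$ in $\mathbb X=\{0,1\}^{\binom n2}$, and $d(x,y)$ counts the pairs of nodes on which graphs $x$ and $y$ differ. A block structure is a vector $z\in\mathbb Z=\{1,\dots,K\}^n$. Under $z$, block $k$ has $n_k(z)$ nodes and subgraph $x_{k,k}$, and the largest block has $m(z)=\max_k n_k(z)$ nodes.

For a parameter $\theta\in\Theta$, the random graph $X$ has probability mass function

$$
p_{\theta,z}(x)=\exp\big(\langle\eta(\theta,z),s(x)\rangle-\psi(\eta(\theta,z))\big),\qquad x\in\mathbb X .
$$

The map $\eta$ need not be linear, and any dependence of $s$ and $\psi$ on $z$ is suppressed.

**Definition. Local dependence.** The model has local dependence if

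$$
p_{\theta,z}(x)=\prod_{k=1}^K p^{(k)}_{\theta,z}(x_{k,k})\prod_{i<j:\ z_i\ne z_j}p^{(i,j)}_{\theta,z}(x_{i,j}),
$$

where each factor is a probability mass function.

The parameter splits as $\theta=(\theta_1,\theta_2)$. The edge parameters are collected in $\theta_1$, and the remaining parameters $\theta_2$ enter only the within-block factors. The approximating model is the member of the family with parameter $\theta^0=(\theta_1,0)\in\Theta$. In particular, $p_{\theta,z}$ and $p_{\theta^0,z}$ have the same between-block factors.

**Example 1. Stochastic block model.** Under $\theta^0$ all edges are independent, and the log odds of an edge are determined by $\theta_1$ and the blocks of its endpoints.

**Example 2. Model with transitive edges.** Let $T_k(x)$ count the edges of $x_{k,k}$ that lie in at least one triangle of $x_{k,k}$, and let

$$
p_{\theta,z}(x)\ \propto\ p_{\theta^0,z}(x)\,\exp\Big(\sum_{k=1}^K\theta_{2,k}\,T_k(x)\Big).
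$$

## 3 Likelihood-based inference

### 3.1 Approximate likelihood functions: motivation

The normalizing constant of $p_{\theta,z}$ is usually intractable, whereas that of $p_{\theta^0,z}$ is explicit. Replacing the first model by the second incurs the error

$$
g(x;\theta,z)=\log p_{\theta,z}(x)-\log p_{\theta^0,z}(x).
$$

Let $\mathbb S\subseteq\mathbb Z$ contain the data-generating block structure $z^\star$, and write $m(\mathbb S)=\max_{z\in\mathbb S}m(z)$ and $\|\mathscr A\|_\infty=m(z^\star)$. Theorem 2 of Babkin et al. assumes two smoothness conditions, [C.1] and [C.2]. It provides a constant $c>0$ such that, for given $\epsilon\in(0,1)$ and each $\theta\in\Theta$, the inequality

$$
\max_{z\in\mathbb S}|g(X;\theta,z)|\ <\ 2c\,\sqrt{-\log\frac\epsilon2+n\log K}\ \sqrt K\ m(\mathbb S)^2\,\|\mathscr A\|_\infty^2\,\log n \tag{1}
$$

holds with probability at least $1-\epsilon$. Their constant is built from the constants in the assumptions and does not depend on $n$. Their Theorem 1 is the special case of Example 2 with compact parameter sets.

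### 3.2 Approximate likelihood functions: theoretical results

We show that no graph violates (1). Theorem 1 treats Example 2, and Theorem 2 treats the general case.

**Theorem 1.** *In Example 2, let $c>0$ satisfy $|\theta_{2,k}|\le c$ for all $k$ and all $\theta\in\Theta$. Then, for every $\theta\in\Theta$ and $x\in\mathbb X$,*

$$
\max_{z\in\mathbb S}|g(x;\theta,z)|\ \le\ \frac c2\,n\,m(\mathbb S).
$$

*In particular, (1) holds with probability one for every $\epsilon\in(0,1)$.*

The general case uses the first condition of Babkin et al.:

**[C.1]** For some constant $c>0$, every $(\theta,z)\in\Theta\times\mathbb Z$ and all $x,y\in\mathbb X$ satisfy

$$
|\langle\eta(\theta,z),\,s(x)-s(y)\rangle|\ \le\ c\,d(x,y)\,m(z)\log n .
$$

The left-hand side equals $|\log p_{\theta,z}(x)-\log p_{\theta,z}(y)|$. Condition [C.2], which requires smoothness in the parameters over compact parameter sets, is not needed.

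**Theorem 2.** *Suppose that a model with local dependence satisfies [C.1] with constant $c$. Then, for every $\theta\in\Theta$ and $x\in\mathbb X$,*

$$
\max_{z\in\mathbb S}|g(x;\theta,z)|\ \le\ c\,n\,m(\mathbb S)^2\log n. \tag{2}
$$

*In particular, (1) holds with probability one, with the same constant $c$, simultaneously for all $\theta\in\Theta$ and $\epsilon\in(0,1)$.*

Babkin et al. deduce from (1) that the error is $o(n^2)$ when $m(\mathbb S)\ll n^{1/4}/(\log n)^{3/8}$. By Theorem 2, it is enough that $m(\mathbb S)\ll(n/\log n)^{1/2}$. By Theorem 1, it is enough in Example 2 that $m(\mathbb S)\ll n$.

**Sharpness.** As statements about all graphs, both bounds have the best possible order under their hypotheses. Take $K$ blocks of equal size $m\ge3$, set $\theta_1=0$ and all $\theta_{2,k}=c$, and compare the complete graph with the empty graph.

- In Example 2, the two values of $g$ differ by $cK\binom m2$. One of them therefore has absolute value at least $c\,n(m-1)/4$.
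- Replace $T_k$ by $\log n$ times the number of triangles in block $k$. Condition [C.1] holds on $\{\theta_1=0,\ |\theta_{2,k}|\le c\}$, because an edge lies in fewer than $m(z)$ within-block triangles. The two values of $g$ now differ by $cK\binom m3\log n$, so one of them has absolute value at least $c\,n(m-1)(m-2)(\log n)/12$.

## 4 Discussion

The bounds in Theorems 1 and 2 do not involve the distribution of $X$. They remain valid when the model is misspecified and when $\theta$ is estimated from the observed network. Since [C.2] is dropped, Theorem 2 also covers within-block triangle counts, which Babkin et al. give as an example violating that condition.

Like (1), these bounds concern the likelihood approximation alone. Showing that the fitted stochastic block model recovers $z^\star$ would also require separating $z^\star$ from competing block structures, which is not addressed here.

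## Supplement: Proofs of theoretical results

Both theorems follow from one lemma. Fix $\theta\in\Theta$ and $z\in\mathbb S$, and write $g(x)=g(x;\theta,z)$. The number of within-block pairs of nodes is

$$
\sum_{k=1}^K\binom{n_k(z)}2\ \le\ \frac{m(z)}2\sum_{k=1}^K n_k(z)\ =\ \frac{n\,m(z)}2. \tag{3}
$$

**Lemma 1.** *For every graph $x$ there is a graph $y$ with $d(x,y)\le n\,m(z)/2$ and $|g(x)|\le|g(x)-g(y)|$.*

**Proof of Lemma 1.** Both $p_{\theta,z}$ and $p_{\theta^0,z}$ sum to one, so $g$ is neither positive everywhere nor negative everywhere. Hence some $y$ satisfies $g(x)\,g(y)\le0$, which gives $|g(x)|\le|g(x)-g(y)|$.

The between-block factors of the two models cancel, so $g$ depends only on within-block pairs. We may therefore change $y$ to agree with $x$ on all between-block pairs without changing $g(y)$. Then $d(x,y)\le n\,m(z)/2$ by (3). ∎

**Proof of Theorem 1.** Given $x$, take $y$ from Lemma 1. The normalizing constants cancel in $g(x)-g(y)$, and $0\le T_k\le\binom{n_k(z)}2$. By (3),

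$$
|g(x)|\ \le\ \Big|\sum_{k=1}^K\theta_{2,k}\,\big(T_k(x)-T_k(y)\big)\Big|\ \le\ \frac c2\,n\,m(z).
$$

Maximizing over $z\in\mathbb S$ gives the stated bound. It implies (2) because $m(\mathbb S)\log n\ge\log2>1/2$, and (2) implies (1) by the last paragraph of the next proof. ∎

**Proof of Theorem 2.** Given $x$, take $y$ from Lemma 1. Applying [C.1] at $\theta$ and at $\theta^0$,

$$
\begin{aligned}
|g(x)|\ &\le\ |\log p_{\theta,z}(x)-\log p_{\theta,z}(y)|+|\log p_{\theta^0,z}(x)-\log p_{\theta^0,z}(y)|\\
&\le\ 2c\,d(x,y)\,m(z)\log n\ \le\ c\,n\,m(z)^2\log n .
\end{aligned}
$$

Maximizing over $z\in\mathbb S$ gives (2).

The $K$ data-generating blocks cover all nodes, so $n\le K\|\mathscr A\|_\infty\le K\|\mathscr A\|_\infty^4$. Since $4\log K>1$ and $-\log(\epsilon/2)>0$,

$$
n\ =\ \sqrt n\cdot\sqrt n\ <\ 2\sqrt{-\log\frac\epsilon2+n\log K}\ \cdot\ \sqrt K\,\|\mathscr A\|_\infty^2 .
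$$

Multiplying by $c\,m(\mathbb S)^2\log n>0$ shows that the right-hand side of (2) is strictly smaller than that of (1). Thus (1) holds for every value of $X$. ∎
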